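# Stable Ranking Refinement from Gradually Collected Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study **ranking refinement** when feedback arrives one pair at a time. A base ranker orders $n$ items. After each new preference, the system must show a ranking that satisfies all preferences received so far. It pays for every pair whose order it changes, each time it changes it. The benchmark is the smallest single revision of the base ranking that would have satisfied the whole stream. Solving each refinement exactly can cost $\Omega(n)$ times this benchmark. We give a randomized polynomial-time algorithm whose expected cost is $O(\log^2 n)$ times the benchmark on every fixed consistent stream, and we show that a factor $\Omega(\log n)$ is unavoidable. In particular, a topological order of a growing acyclic graph can be maintained with $O(n^2\log^2 n)$ expected adjacent swaps. This is within one logarithm of optimal, and the best earlier bound we know is $O(n^{5/2})$.

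**Keywords:** Learning to Rank, Ranking Refinement, Incremental Learning, Competitive Analysis.

## 1. INTRODUCTION

A retrieval system rarely learns its ranking from nothing. It has an imperfect base ranker, which it corrects as judgments come in. Jin, Valizadegan and Li [1] named this task ranking refinement. They argued that the base ranker's order matters more than its scores, and they balanced disagreement with that order against disagreement with the feedback. They also observed that feedback accumulates over time, so that online learning of a ranking is a sequence of refinements. Their analysis covers one refinement. This paper concerns the sequence, which arises in settings such as the following.

**Relevance feedback.** Assessors judge pairs of retrieved documents over a long period. Each judgment should take effect at once, without repeatedly reshuffling the results.

**Recommender systems.** A user states preferences between items one by one. The list should honor them and otherwise remain familiar.

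The obvious method is to recompute the consistent ranking closest to the base ranking after every judgment. It can make $\Omega(n^3)$ swaps, although no two rankings are more than $n^2/2$ swaps apart. The difficulty is transitivity: one judgment may set two large groups of items against each other, and the system must move one of them without knowing which is misplaced.

We show that not knowing the future costs only a factor $O(\log^2 n)$. If the base ranker misorders $K$ pairs of the true ranking, then all the revisions together change $O(K\log^2 n)$ pairs in expectation. The algorithm needs neither $K$ nor a trade-off weight.

## 2. RELATED WORK

The objective of [1] combines exponential relaxations of two error counts. With full confidence in the base ranker, the first count is the Kendall distance to the base order. Our benchmark is its minimum among rankings that violate no feedback. Computing this minimum is NP-hard [2]. Alon, Moran and Moran [3] also learn a ranking from pairwise corrections, but they count corrections and let the ranking change freely.

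Incremental topological ordering maintains the same kind of object, usually to minimize running time [4–7]. The algorithm of Haeupler et al. [5], analyzed with a lemma from [4], moves vertices a total distance of $O(n^{5/2})$. That bound is deterministic and does not depend on the quality of the initial order.

Dallot et al. [8] study total Kendall movement when growing cliques or paths must be kept in an optimal linear arrangement. They obtain the ratio $\Theta(\log n)$. Their components only merge, whereas the groups that must move together under a partial order can overlap and separate. For scores, our problem is an instance of nested convex body chasing in $\ell_1$, where general convex sets force a ratio $\Omega(\sqrt n)$ [9]. Logarithmic ratios are known for packing and covering constraints that may be slightly violated [10].

We borrow several ideas. Labeling a vertex by the smallest random key it can reach is due to Cohen [11]. Grouping vertices by counts of ancestors and descendants, and sampling vertices for this purpose, come from [6, 7]. Our random budgets extend the size-biased coin of [8]. Lemma 4 uses the sampling method of Clarkson and Shor [12]. The random merging in our lower bound follows the approach used for linear arrangement [8, 13].

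## 3. ONLINE RANKING REFINEMENT

### 3.1 Problem Definition

Number the items $1,\dots,n$ in the order $\sigma_0$ of the base ranker, with $n\ge2$. A ranking $\sigma$ gives item $v$ the position $\sigma(v)$. The Kendall distance $K(\sigma,\pi)$ counts the pairs that $\sigma$ and $\pi$ order differently. Since an adjacent swap moves two items by one position each, we have [14]

$$\sum_v|\sigma(v)-\pi(v)|\le 2K(\sigma,\pi).\tag{1}$$

In each round $t=1,\dots,T$ we learn that one item must be ranked before another. Write $u\prec v$ if the feedback so far implies, by transitivity, that $u$ must come before $v$. If $u\preceq v$, then $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$. Thus every item is its own ancestor and descendant.

We assume that some ranking satisfies the whole stream, and that the stream does not depend on the algorithm's random choices. After round $t$, the algorithm outputs a ranking $\sigma_t$ consistent with $\prec$. Define

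$$\mathrm{COST}=\sum_{t=1}^T K(\sigma_{t-1},\sigma_t),\qquad \mathrm{OPT}=\min_\pi K(\sigma_0,\pi),$$

where $\pi$ ranges over the rankings that satisfy the whole stream. By the triangle inequality, OPT is also the least cost achievable with advance knowledge of the stream.

**THEOREM 1.** *There is a randomized online algorithm, running in expected polynomial time, such that on every stream*

$$\mathbb E[\mathrm{COST}]=O(\log^2 n)\cdot\mathrm{OPT}.$$

**Remark.** Random label noise can be filtered out first. Suppose each report contradicts a true ranking $\pi^*$ independently with probability at most $\eta/2$, where $0<\eta<1$. Accept an order for a pair once its reports lead by $h=\lceil\ln(n^2/\delta)/\ln((2-\eta)/\eta)\rceil$. By the gambler's ruin formula, a given pair is wrongly accepted with probability at most $(\eta/(2-\eta))^h\le\delta/n^2$. So with probability at least $1-\delta$, Theorem 1 applies to the accepted pairs, and $\mathrm{OPT}\le K(\sigma_0,\pi^*)$.

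The algorithm has two parts. The first preserves the base order where the feedback largely agrees with it (Section 3.3). The second orders the remaining regions without using the base ranker (Section 3.4). Both rely on the following device.

### 3.2 Random Budgets

In a *budget process* with parameter $\lambda\ge1$, each of finitely many players $j$ has a counter $C_j$, initially zero. It also has an independent hidden budget $B_j$, with $\Pr(B_j\ge x)=\lambda/x$ for $x\ge\lambda$. In each of a bounded number of moves, the counter of one remaining player is raised by at most 1. The player is *eliminated* if its counter now exceeds its budget. The moves may depend on past eliminations, but not otherwise on the budgets.

**LEMMA 1.** *Let $M\ge1$.*

*(a) If $C_j\le M$ always, then at the end $\mathbb E C_j\le(1+\lambda+\lambda\ln M)\Pr(C_j>0)$.*

*(b) Let $J$ be a fixed set of players whose counters never exceed $M$. Suppose the final counters of the remaining players of $J$ always sum to at most $Q$. Then the number $D$ of eliminated players of $J$ satisfies*

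$$\mathbb E\Big(1+\frac{\lambda}{2M}\Big)^{D}\le e^{Q/M}.$$

The proof is in Appendix A. Our players will be items that pull their ancestors forward. Part (a) limits the disruption that one item can cause. Part (b) shows that few items are eliminated when the survivors have little to do.

### 3.3 Encoding the Base Ranking by Cuts

A set is *closed* if it contains all ancestors of its members. For an integer $\theta$, call the items $v\le\theta$ *left* items and the others *right* items. A *conflict* at $\theta$ is a pair $u\prec v$ with $u$ right and $v$ left. Let $\nu_t(\theta)$ be the largest number of disjoint conflicts after round $t$. It is nondecreasing in $t$, and

$$|\nu_t(\theta+1)-\nu_t(\theta)|\le1,\qquad\sum_\theta\nu_T(\theta)\le2\,\mathrm{OPT}.\tag{2}$$

The first inequality holds because at most one item changes sides. The second follows from (1), because a consistent ranking moves an item of every conflict across $\theta$.

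**Algorithm 1** *Maintaining a closed set $S(\theta)$*

Until the first conflict, $S(\theta)$ is the set of left items. After that the algorithm works in phases, each with a parameter $m$. At the start of a phase, every unmatched left item becomes a *source*, with a zero counter and a fresh budget ($\lambda=40$), and nothing is owned. In each round:

1. Greedily extend a matching of conflicts until it is maximal. A source that gets matched stops being a source and releases what it owns.
2. Let $m$ be the least power of two that is at least the size of the matching. If $m$ is new, start a new phase.
3. While some source $v$ has an ancestor that is neither a source nor owned, let $v$ own that ancestor and raise $C_v$ by 1. An eliminated source stops being a source and releases what it owns. At the $2m$-th elimination of a phase, start a new phase and continue.
4. Output the sources together with the owned items.

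The output is the set of all ancestors of sources, so it is closed. Let $Z_t(\theta)$ be the set of items whose membership in the output has differed from its initial value in some round up to $t$.

**LEMMA 2.** *For every $\theta$ and $t$,*

$$\mathbb E\sum_{i=1}^T|S_i(\theta)\triangle S_{i-1}(\theta)|=O(\nu_T(\theta)\log n),\qquad \mathbb E|Z_t(\theta)|^2=O(\nu_t(\theta)^2).$$

This already solves the problem for scores, where ties are allowed.

**COROLLARY 1.** *Given base scores $g$, one can maintain scores $F_t$, with $F_0=g$ and $F_t(u)\ge F_t(v)$ whenever $u\prec v$, such that $\mathbb E\sum_t\|F_t-F_{t-1}\|_1=O(\log n)\|F^*-g\|_1$ for every $F^*$ satisfying the final constraints.*

Both statements are proved in Appendix B. Sorting by these scores does not prove Theorem 1. Many items may have nearly equal scores, and then a small change of scores can reverse many pairs.

### 3.4 Ranking without the Base Ranker

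**THEOREM 2.** *For any fixed growing partial order on $N\ge2$ items, a consistent ranking can be maintained with expected total Kendall movement $O(N^2\log^2N)$.*

We may assume that the order gains one comparable pair per *step*, so that there are fewer than $N^2/2$ steps. To see this, let $P\subsetneq P'$ be partial orders and fix a linear extension of $P'$. A pair of $P'\setminus P$ that is farthest apart in this extension can be added to $P$ without breaking transitivity. Omitting intermediate rankings afterwards can only reduce the cost.

Let $a(v)=|\{u:u\prec v\}|$ and $d(v)=|\{u:v\prec u\}|$. For $0\le x\le a(v)$,

$$|\{u\preceq v: a(u)\ge x\}|\le a(v)-x+1.\tag{3}$$

Indeed, a minimal member of this set has at least $x$ ancestors outside the set, and these are ancestors of $v$. The same inequality holds for descendants and $d$.

A labeling is *monotone* if $u\prec v$ implies that the label of $u$ is at most the label of $v$. We shall build monotone labelings with fewer and fewer ties and combine them lexicographically.

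#### 3.4.1 Separating Items with Few Ancestors

A *pool* is a sequence of item sets $X_t$ with the following property: if $u\prec v$ at time $t-1$, both lie in $X_{t-1}$, and $u\notin X_t$, then $v\notin X_t$. A *stay* is a maximal time interval during which an item is in the pool. An item that returns is treated as new.

One could label each item by the smallest random key among its descendants in the pool. But an item could then gather many ancestors and leave, changing all their labels, and this could happen again and again. Budgets prevent this.

**Algorithm 2** *Labeling a pool*

An entering item receives an independent uniform key in $[0,1]$ and becomes a member of tier 1. It is *active* in the highest tier of which it is a member. In each tier $i$ it has a separate counter, a separate budget ($\lambda=40\ln N$), and a set $D_i(\cdot)$, initially empty. At each time:

1. Delete all departed items from all tiers and sets.
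2. For $i=1,2,\dots$, repeat the following while possible. Find members $u\preceq v$ of tier $i$ with $v$ active in tier $i$ and $v\notin D_i(u)$. Insert $v$ into $D_i(u)$, and then raise the tier-$i$ counter of $v$ by $1/|D_i(u)|$. If $v$ is eliminated, remove it from every $D_i(\cdot)$ and make it a member of tier $i+1$ as well.
3. For each $u$, let $\tau(u)$ be the least $i$ with $D_i(u)\ne\emptyset$. The *head* of $u$ is the item of smallest key in that set. The label of $u$ is the pair $(\tau(u),\text{key of its head})$, ordered lexicographically.

Say that a pair is *disturbed* at step $t$ if the comparison of its labels ($<$, $=$ or $>$) differs between times $t-1$ and $t$.

**LEMMA 3.** *Fix a pool with $s$ stays. The labels are monotone, and almost surely items with equal labels have the same head. Let $\omega_t(u,v)\in[0,1]$ be fixed symmetric weights with $\sum_v\omega_t(u,v)\le\rho$ for all $u,t$, where $1\le\rho\le N$. Give weight $\omega_t(u,v)$ to each disturbance at step $t$ of a pair in $X_{t-1}\cap X_t$. Then the expected total weight is $O(s\rho\log(2N/\rho)\log^2N)$.*

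The proof is in Appendix C.

Pools arise naturally from counts. Given a growing set $Y$ and an integer $r\ge1$, put each $v\in Y$ in bucket $\lfloor a_Y(v)/r\rfloor$, where $a_Y(v)=|\{u\in Y:u\prec v\}|$. Each bucket is a pool. Label $v$ by its bucket and then by Algorithm 2. We call this the *count labeling* of $Y$. It is monotone. By (3) applied inside $Y$, at most $r$ items share a label. Its pools have at most $|Y|(1+|Y|/r)$ stays in total, where $|Y|$ is the final size.

#### 3.4.2 Separating Items with Many Ancestors

Applying the count labeling to all items at every scale $r$ would make all scales equally expensive. To make the costs decrease geometrically, we use a fact about the entire history of a partial order. Define the *gap* of a pair $u\prec v$ as $a(v)-a(u)+d(u)-d(v)$.

**LEMMA 4.** *For $\Delta\ge2$, at most $4N\Delta\log_2(2+2N/\Delta)$ pairs are ever comparable with gap at most $\Delta$.*

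The proof is in Appendix D. Although an item's close relatives can change many times, on average few items ever serve in that role.

Add isolated items so that $N$ is a power of $512$. There is one *level* for each $q=2,4,8,\dots,N^{1/9}$, with parameters

$$r=N/q^9,\qquad R=qr,\qquad p=\min\{1,(9\ln q)/r\}.$$

Different levels use independent randomness. Within a level, make each item a *pivot* with probability $p$, give the pivots uniform keys, and choose $z$ uniformly from $\{r,\dots,2r-1\}$, all independently.

**Algorithm 3** *Labeling one level*

The label of an item has three parts, compared lexicographically.

1. *Cell.* The cell of $v$ is $(\alpha,\beta)=(\lfloor a(v)/R\rfloor,\lfloor d(v)/R\rfloor)$. Cells are ordered by $(\alpha,-\beta)$. An item $w$ is *registered* in cell $(\alpha,\beta)$ from the time it enters that cell until $d(w)$ reaches $(\beta+q+1)R$.
2. *Group.* If some pivot ancestor of $v$ is registered in the cell of $v$, then $v$ joins the group of the one with the largest key. Otherwise $v$ is *light* if it has at most $z$ ancestors in its cell, and *overflow* if it has more. The light group comes first, then the overflow group, then the pivot groups by increasing key.
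3. *Label within the group.*
   - The overflow items of a cell are all tied.
   - The light items of a cell are labeled by Algorithm 2. A light item that leaves the cell because $d$ increases stays in this pool forever, as a *dummy*.
   - For a pivot $w$, let $U_{w,c}$ be the set of items that have so far been in its group in cell $c$, and let $U_w=\bigcup_cU_{w,c}$. While $|U_w|\le q^6r$, all groups of $w$ use a single count labeling of $U_w$. After that it is discarded, and each group uses a count labeling of its own set $U_{w,c}$.

Call a change of an item's cell, group, count labeling or bucket a *relocation*.

**LEMMA 5.** *The labels of a level are monotone. At any fixed time, a fixed item shares its label with at most $3r$ items in expectation. The expected number of relocations, plus the expected number of stays in all pools, is $O(Nq^8\log^2q)$.*

The count labeling alone would give $Nq^9$. Saving almost a factor $q$ makes the sum over levels converge. The ranking for Theorem 2 sorts by the labels of levels $q=2,4,8,\dots$ in turn, and finally by $(a(v),v)$. Lemma 5 and Theorem 2 are proved in Appendix E.

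### 3.5 Algorithm for Ranking Refinement

Let $L=\lceil\log_2n\rceil$, and choose a shift $\xi$ uniformly from $\{0,\dots,2^L-1\}$. Repeatedly halving the integer interval $(-\xi,2^{L+1}-\xi]$ gives a binary tree. A node $I=(x,y]$ with midpoint $c$ is *split* at time $t$ if $|I|\ge2$ and $\nu_t(c)<|I|$. A node is *visible* if all nodes above it are split. A *block* is a visible node that is not split.

**Algorithm 4** *Online ranking refinement*

1. Run Algorithm 1 independently for every endpoint $\theta$ of a node.
2. Route each item from the root to a block. At a split node with midpoint $c$, it goes left exactly when it belongs to $S(c)$.
3. While $I=(x,y]$ is a block, run a fresh copy of the algorithm of Theorem 2 on the order induced on the growing set
$$M_t(I)=(I\cap\{1,\dots,n\})\cup Z_t(x)\cup Z_t(y).$$
4. List the blocks from left to right. Order the items routed to each block as its copy does.

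In step 3, unused slots are isolated items, and the copy is restarted with twice as many slots whenever it runs out. Appendix F shows that Algorithm 4 satisfies Theorem 1.

## 4. LOWER BOUNDS

We compare Theorem 1 with the best possible guarantee and with exact recomputation.

**THEOREM 3.** *(a) For every randomized online algorithm and all large $n$, some fixed stream has $\mathbb E[\mathrm{COST}]=\Omega(n^2\log n)$.*

*(b) Any algorithm that always outputs a consistent ranking closest to $\sigma_0$ has $\mathrm{COST}=\Omega(n^3)$ on some stream.*

The proof is in Appendix G. Since $\mathrm{OPT}\le n^2/2$, the corresponding ratios are $\Omega(\log n)$ and $\Omega(n)$.

## 5. CONCLUSION

A ranking can honor every preference as it arrives while changing, in total, almost as little as if all preferences had been known at the start. Our upper and lower bounds differ by one factor of $\log n$, which we have not been able to remove. The guarantee also leaves open adversarially contradictory feedback, and users who choose their feedback in response to the randomized ranking they see.

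## APPENDIX

## A. PROOF OF LEMMA 1

(a) The budget $B_j$ has no effect until $C_j$ is first raised. Hence the event $C_j>0$ is independent of $B_j$. Moreover, $C_j\le1+\min(B_j,M)$ and $\mathbb E\min(B_j,M)\le\lambda+\lambda\ln M$.

(b) Put $Y_j=\max(1,C_j/\lambda)$ while $j$ remains, and $Y_j=0$ after it is eliminated. Given the history, a player whose counter rises from $c$ to $c'$ remains with probability $\max(\lambda,c)/\max(\lambda,c')$. So $Y_j$ is a martingale. Each move affects only one player, and therefore

$$\Phi=\prod_{j\in J}\Big(1+\frac{\lambda}{2M}(1-Y_j)\Big)$$

is a martingale with initial value 1. An eliminated player contributes the factor $1+\lambda/(2M)$. A remaining player contributes at least $1-C_j/(2M)\ge e^{-C_j/M}$. Thus at the end $\Phi\ge(1+\lambda/(2M))^De^{-Q/M}$. Taking expectations proves the claim. □

## B. PROOFS OF LEMMA 2 AND COROLLARY 1

**Lemma 2.** The matching depends only on the stream. Consider a phase with parameter $m$, and condition on everything before it.

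An owned right item is in conflict with an unmatched source, so it is matched, by maximality. A left item that is not a source is matched or was eliminated in this phase. At most $2m$ items are matched and at most $2m$ are eliminated. Hence at most $4m$ items are ever owned or change their membership in $S(\theta)$ during the phase. In particular, every counter is at most $4m$.

Among the players with positive counters, at most $m$ get matched, at most $2m$ are eliminated, and at most $4m$ still own an item. By Lemma 1(a), the counters have expected sum $O(m\log n)$.

The set $S(\theta)$ changes only in the following ways:

- an item is taken, which adds 1 to a counter;
- an item is released, at most once per taking;
- a source is lost, at most $3m$ times;
- the phase ends, which resets at most $4m$ items.

The expected movement in the phase is therefore $O(m\log n)$.

Let $J$ be the set of left items that are unmatched in every round in which the matching has size at most $m$. This is a fixed set, and it omits at most $m$ left items. Its remaining players have never released anything, so their counters sum to at most $4m$. If the phase ends by reaching $2m$ eliminations, at least $m$ of them lie in $J$. By Lemma 1(b) with $M=Q=4m$, this has probability at most

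$$e(1+5/m)^{-m}\le e/6<1/2.$$

Thus the number $G_m$ of phases with parameter $m$ is dominated by a geometric variable, and $\mathbb EG_m^2=O(1)$. The parameters used by round $t$ are powers of two below $2\nu_t(\theta)$. Summing over them gives the first bound. The second follows from $|Z_t(\theta)|\le\sum_m4mG_m$ and the triangle inequality in $L^2$. □

**Corollary 1.** Let $g_1\ge\dots\ge g_n$, and put

$$F_t(v)=g_n+\sum_{\theta=1}^{n-1}(g_\theta-g_{\theta+1})\,\mathbf 1[v\in S_t(\theta)].$$

Then $F_0=g$, and $F_t$ satisfies the constraints because the sets are closed. By Lemma 2, the expected movement is $O(\log n)\sum_\theta(g_\theta-g_{\theta+1})\nu_T(\theta)$.

For $x\in(g_{\theta+1},g_\theta)$, every conflict at $\theta$ contains an item $v$ with $\mathbf 1[g_v>x]\ne\mathbf 1[F^*(v)>x]$. Integrating over $x$ bounds the last sum by $\|F^*-g\|_1$. □

## C. PROOF OF LEMMA 3

The pool property gives the following fact.

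($*$) If $v$ is in the pool and was ever inserted into $D_i(u)$, then $u$ is still in the pool.

Each insertion occurs at most once. So the counter of a minimal member of a tier is at most 1, and that member is not eliminated. Hence nonempty tiers strictly decrease in size. There are at most $N$ of them, and the algorithm terminates. Every item belongs to its own set $D_i$ in its active tier, so $\tau(u)$ exists and is at most that tier.

*Monotonicity.* Let $u\prec v$ and $i=\tau(v)$. If $u$ is not a member of tier $i$, then $\tau(u)<i$. Otherwise $D_i(u)\supseteq D_i(v)$. In both cases the label of $u$ is at most that of $v$. Keys are almost surely distinct, so equal labels imply equal heads.

*Tier sizes.* Fix $t$ and $i$, and condition on the budgets of the lower tiers. This fixes the set $J$ of members of tier $i$ at time $t$. Write $m=|J|$. By ($*$), their tier-$i$ counters are at most $m$. If $m\le\lambda$, none of them is eliminated.

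Suppose $m>\lambda$, and consider the players of $J$ that remain at time $t$. None of them has been removed from any set $D_i(u)$. So the $k$-th of them to enter a given $D_i(u)$ was charged at most $1/k$. Their counters therefore sum to at most $m(1+\ln m)$. Apply Lemma 1(b) and the inequality $\ln(1+x)\ge0.8x$ for $0\le x\le1/2$. The probability that more than $m/2$ players of $J$ are eliminated is at most

$$em\,e^{-\lambda/5}\le eN^{-7}.$$

By a union bound, except with probability $eN^{-4}$, every tier $i$ has at most $N/2^{i-1}$ members at all times. The total weight of disturbances never exceeds $N^4$, so the exceptional event contributes $O(1)$ to its expectation.

*Changes of heads.* Let $h_i(u)$ be the item of smallest key in $D_i(u)$, or a null symbol if there is none. The sets do not depend on the keys. Thus an insertion or deletion that takes $|D_i(u)|$ between $k-1$ and $k$ changes $h_i(u)$ with probability $1/k$. Each deletion can be paired with a distinct earlier insertion between the same two sizes. So the expected number of changes of $h_i$ is at most twice the expected sum of the tier-$i$ counters. By Lemma 1(a), this is $O(s\log^2N)$.

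*Disturbances.* Suppose $u,v\in X_{t-1}\cap X_t$ form a disturbed pair. Let $i$ be the smallest of the four values of $\tau(u)$ and $\tau(v)$ at these two times. Both items are members of tier $i$. If neither $h_i(u)$ nor $h_i(v)$ had changed, these two values would determine the same comparison at both times. So one of them changed, and we charge the disturbance to that change.

Outside the exceptional event, a change in tier $i$ is charged weight at most $\min(\rho,N/2^{i-1})$. The lemma follows from

$$\sum_{i\ge1}\min(\rho,N/2^{i-1})=O(\rho\log(2N/\rho)).\qquad\square$$

## D. PROOF OF LEMMA 4

Within a set of $k$ items, call a pair $u\prec v$ *tight* at a given time if every other item $w$ of the set satisfies

$$w\prec u\iff w\prec v\qquad\text{and}\qquad u\prec w\iff v\prec w.$$

We first show that at most $k\lceil\log_2k\rceil$ pairs are ever tight.

Divide a linear extension of the final order into a first half $A$ and a second half $B$. To each pair in $A\times B$ that is ever tight, assign one time at which it is tight. Suppose that three distinct such pairs $(u,v)$, $(u,v')$, $(u',v)$ have times $t,t_1,t_2$, with $t_1,t_2\ge t$. Since $u\prec v$ from time $t$ on, tightness gives $v'\prec v$ at time $t_1$ and $u\prec u'$ at time $t_2$.

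- If $t_1\le t_2$, tightness of $(u',v)$ gives $v'\prec u'$.
- If $t_2\le t_1$, tightness of $(u,v')$ gives $v'\prec u'$.

Both are impossible, because $v'\in B$ and $u'\in A$. So each such pair has the strictly latest time at one of its two endpoints, and there are at most $k$ of them. Recursing within $A$ and $B$ proves the claim.

Now sample each of the $N$ items independently with probability $1/\Delta$. When a pair $u\prec v$ has gap at most $\Delta$, at most $\Delta$ other items violate its tightness. So the pair is sampled and tight in the sample with probability at least

$$\Delta^{-2}(1-1/\Delta)^\Delta\ge\frac1{4\Delta^2}.$$

The sample size $k$ satisfies $\mathbb E[k\log_2(2k)]\le(N/\Delta)\log_2(2+2N/\Delta)$. This follows by conditioning on each item being sampled and applying Jensen's inequality. Dividing the two bounds proves the lemma. □

## E. PROOFS OF LEMMA 5 AND THEOREM 2

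**Lemma 5.** We check the structure first and then count.

*Monotonicity.* If $u\prec v$, then $a(u)<a(v)$ and $d(u)>d(v)$, so cells are monotone. Every ancestor of $u$ is an ancestor of $v$, so groups are monotone within a cell. Labels within groups are monotone by Lemma 3, provided that the light items and dummies of a cell form a pool.

To check this, let $u\prec v$ both be in that set, and let $u$ leave it in the next step. Then $u$ is not a dummy. Since $d(v)<d(u)$ and counts increase by at most one per step, $v$ neither is a dummy nor becomes one. Since $a(u)<a(v)$, the item $u$ does not leave the cell through an increase of $a$. So $u$ remains in the cell and ceases to be light. Then $v$ either leaves the cell through an increase of $a$, or also ceases to be light. In both cases it leaves the set.

*Ties.* A count labeling ties at most $r$ items. A dummy has no ancestor in its former cell. Hence the head of a light item is light, and at most $z<2r$ light items share that head.

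An item can be overflow only if it has more than $r$ ancestors in its cell and none of them is a pivot. This has probability at most $(1-p)^r\le q^{-9}$. So the expected number of overflow items at any time is at most $Nq^{-9}=r$. This proves the bound $3r$.

*Cell changes.* Each item visits at most $2q^8$ cells, so there are at most $2Nq^8$ visits.

*Two counts of pairs.* Suppose $w\prec v$ and $w$ is registered in the cell of $v$. Then their gap is below $(q+2)R\le2q^2r$. By Lemma 4, the expected number of pairs $w\preceq v$ that are ever in this situation, with $w$ a pivot, is

$$O(pNq^2r\log q)=O(Nq^2\log^2q).\tag{4}$$

If $w\prec v$ are in the same cell, their gap is below $2R$. The expected number of pairs that are ever in this situation, with $w$ a pivot, is

$$O(Nq\log^2q).\tag{5}$$

*Changes of pivot.* Fix a visit of $v$ to a cell. Each item is a registered ancestor of $v$ during at most one subinterval of the visit. Divide the items that ever have this role into three families:

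1. those that have it at the start of the visit;
2. the others that have it at the end;
3. the rest.

The largest pivot key can change only if it changes within one of the families. Here we count the appearance or disappearance of a largest key as a change.

The first family only shrinks and the second only grows. By (3), each has at most $R$ items. If such a family contains $k$ pivots, its largest key changes at most $1+1/2+\dots+1/k$ times in expectation. These two families thus cause $O(1+\log(1+pR))=O(\log q)$ expected changes per visit.

Each pivot $w$ of the third family causes at most two changes. It acquired its role in one of two ways.

- The pair $w\prec v$ had just become comparable. This happens once per pair, so (4) bounds the expected number of such events.
- The pivot $w$ had just entered the cell. Then the pair is counted in (5). Since the registration ends during the same visit, $d(w)$ increases by more than $qR$ during that visit. This happens at most $N/(qR)=q^7$ times per pair.

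In total there are $O(Nq^8\log^2q)$ expected changes of pivot.

*Changes between light and overflow.* By (3), at most $R$ items are ever ancestors of $v$ in its cell during one visit, each for a single time interval. So the number of ancestors in the cell has total variation at most $2R$. A unit change crosses $z$ with probability at most $1/r$. It moves $v$ between these two groups only if a fixed set of more than $r$ items contains no pivot. That event is independent of $z$ and has probability at most $q^{-9}$. This gives at most $2q^{-8}$ expected changes per visit.

The number of stays in the light pools is at most the number of visits plus the number of group changes.

*Count labelings.* For a pivot $w$, let $|U_w|$ denote its final size. The shared count labeling of $w$ has at most $(1+q^6)|U_w|$ stays.

Suppose this labeling is discarded, so that $|U_w|>q^6r$. The pivot is registered in at most $2q^8$ cells. Take one such cell $c=(\alpha,\beta)$, at the last time when $w$ is registered there. Every member of $U_{w,c}$ is a descendant $v$ of $w$ with $d(v)\ge\beta R$. By the descendant form of (3),

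$$|U_{w,c}|\le(q+1)R\le2q^2r.$$

The separate count labelings therefore have at most

$$2q^8\cdot2q^2r\,(1+2q^2)\le12q^{12}r\le12q^6|U_w|$$

stays. By (4), $\mathbb E\sum_w|U_w|=O(Nq^2\log^2q)$. So all count labelings together have $O(Nq^8\log^2q)$ expected stays. Every change of count labeling or bucket begins one of these stays. □

**Theorem 2.** The ranking is consistent, because all labels are monotone and $a$ increases strictly along $\prec$.

Suppose a pair is reversed at step $t$, and that on some level it is not tied at both times $t-1$ and $t$. On the first such level the pair is disturbed. On the preceding level, if there is one, it is tied at time $t$.

For a given level, let $\omega_t(u,v)$ be the probability of a tie at time $t$ on the preceding level. For the first level, let $\omega_t=1$. The weights at one item sum to at most $\rho$, where $\rho=N=512r$ on the first level, and $\rho=3\cdot512r\le N$ on the others by Lemma 5. The levels are independent. So the expected number of reversals assigned to a level is at most the expected $\omega$-weight of its disturbances.

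A relocation accounts for weight at most $\rho$. A disturbed pair in which neither item relocates must lie in one pool at both times. Condition on the level's pivots, pivot keys and $z$, which fix its pools, and apply Lemma 3. By Lemma 5, the level contributes

$$O(Nq^8\log^2q)\cdot O(r\log q\,\log^2N)=O\Big(N^2\log^2N\cdot\frac{\log^3q}{q}\Big).$$

The sum of $(\log^3q)/q$ over powers of two converges.

The remaining reversals involve pairs that are tied on the last level, where $r=1$. Each step changes one value of $a$, and so reverses at most three such pairs in expectation. They contribute $O(N^2)$ in total. □

## F. PROOF OF THEOREM 1

Initially every node of length at least 2 is split, and the output is $\sigma_0$. The sets $S(c)$ are closed, so routing never places an item before one of its ancestors. The order inside each block is consistent as well. Hence every output is consistent.

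An item routed through $I=(x,y]$ lies in $S(y)\setminus S(x)$. If it is outside $I$, it belongs to $Z_t(x)\cup Z_t(y)$. So every item routed through $I$ belongs to $M_t(I)$.

Fix the shift $\xi$. Then the rounds in which each node is split or visible are deterministic. A node that stops being split or visible never becomes so again. Let $t_I$ be the last round in which $I$ is visible, and write $M(I)=M_{t_I}(I)$.

If $I$ is not the root, one of its endpoints is the midpoint of its parent, where $\nu_{t_I}<2|I|$. By (2), $\nu_{t_I}\le3|I|$ at both endpoints. At the endpoints of the root there are no conflicts. Lemma 2 gives

$$\mathbb E|M(I)|^2=O(|I|^2).\tag{6}$$

Suppose a pair is reversed in round $t$. Let $I$ be the deepest node through which both items are routed at both times $t-1$ and $t$. There are two cases.

*Case 1: $I$ is split at time $t$.* Let $c$ be its midpoint. One of the two items changed its membership in $S(c)$, and the other lies in $M(I)$. The copy of Algorithm 1 at $c$ is independent of $M(I)$. By Lemma 2 and (6), the expected number of such reversals at $I$, over all rounds, is $O(|I|\,\nu_T(c)\log n)$.

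Now average over $\xi$. A fixed integer is the midpoint of a node of length $2^k$ with probability at most $2^{1-k}$. Summing over the $L+1$ lengths gives

$$O(\log^2n)\sum_\theta\nu_T(\theta).$$

*Case 2: $I$ is a block at time $t$.* Either $I$ has just become a block, which happens once and causes at most $|M(I)|^2$ reversals, or its copy of the algorithm of Theorem 2 reversed the pair. The input of that copy is independent of its own random choices. Including its restarts, whose sizes grow geometrically, the block costs

$$O(\log^2n)\,\mathbb E|M(I)|^2=O(|I|^2\log^2n).$$

A block of length 1 costs nothing unless $\nu_T\ge1$ at one of its endpoints. There are at most $2\sum_\theta\nu_T(\theta)$ such blocks.

Every longer block is contained in a maximal node $I'$ that is not split at time $T$. These maximal nodes are disjoint. The squared lengths of all nodes contained in $I'$ sum to at most $2|I'|^2$. At the midpoint of $I'$ we have $\nu_T\ge|I'|$, so (2) gives $\nu_T(\theta)\ge|I'|/2$ for every $\theta\in I'$. Hence

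$$|I'|^2\le2\sum_{\theta\in I'}\nu_T(\theta).$$

This case therefore also contributes $O(\log^2n)\sum_\theta\nu_T(\theta)$.

By (2), $\mathbb E[\mathrm{COST}]=O(\log^2n)\cdot\mathrm{OPT}$.

Finally, feedback that is already implied can be ignored, which leaves fewer than $n^2/2$ rounds. The values $\nu_t$ are sizes of maximum bipartite matchings. Algorithm 1 has $O(\log n)$ phases in expectation, and every other loop has polynomial length. So the expected running time is polynomial in $n$ and $T$. □

## G. PROOF OF THEOREM 3

(a) We may assume that $n$ is a power of two, by restricting all rankings to a subset of the items. The stream has stages $s=1,2,4,\dots,n/8$. At the start of stage $s$, the feedback forms $n/s$ chains of length $s$. Match the chains uniformly at random, orient each matched pair at random, and concatenate it.

Let $\sigma$ and $\sigma'$ be the rankings at the start and end of a stage. The matching is independent of $\sigma$. If chain $A$ is put before chain $B$, then for all $u\in A$ and $v\in B$,

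$$|\sigma'(u)-\sigma(u)|+|\sigma'(v)-\sigma(v)|\ge(\sigma(u)-\sigma(v))_+.$$

So the items of $A\cup B$ move by at least $s^{-1}\sum_{u\in A,v\in B}(\sigma(u)-\sigma(v))_+$ in total.

Each ordered pair of chains is chosen with probability at least $s/(2n)$. The distances $|\sigma(u)-\sigma(v)|$ sum to $(n^3-n)/6$ over all unordered pairs, and to at most $n^2(s-1)/2$ over pairs within a chain. Therefore

$$\mathbb E\sum_v|\sigma'(v)-\sigma(v)|\ge\frac1{2n}\Big(\frac{n^3-n}{6}-\frac{n^2(s-1)}2\Big)\ge\frac{n^2}{20}.$$

By (1), each of the $\log_2n-2$ stages has expected cost at least $n^2/40$. Some fixed stream attains at least the average.

(b) By leaving up to two items unconstrained at the end, assume $n=3m$. Write the base order as

$$\ell_m,\dots,\ell_1,\ f_1,\dots,f_m,\ r_1,\dots,r_m.$$

The feedback builds a chain $r_j\prec\dots\prec r_1\prec\ell_1\prec\dots\prec\ell_i$, increasing $i$ or $j$ by one in each round.

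Every consistent ranking reverses all pairs within the chain. Each item $f_k$ is reversed with at least $\min(i,j)$ chain items. If $i<j$, equality requires $f_k$ to precede the whole chain. If $i>j$, it requires $f_k$ to follow the whole chain. These minima can be attained simultaneously with no other reversals, so every closest consistent ranking attains them.

Start at $(i,j)=(1,1)$. From $(k,k)$, go to $(k+1,k+1)$ through $(k+1,k)$ if $k$ is odd, and through $(k,k+1)$ if $k$ is even. Between the $k$-th unbalanced state and the next one, all $m$ middle items cross at least $2k$ chain items. The total cost is at least $\sum_{k=1}^{m-2}2km=\Omega(n^3)$. □
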